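# Three Frames Identify Latent Actions of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An action lasts for several frames of a video, while its appearance changes from one frame to the next. Huang et al. model this with a slow latent action that drives fast visual variables. They state that the action is block-wise identifiable from five frames if certain operators are injective and the visual transition is invertible. Related nonparametric results for continuous latent states use four frames. We observe that three frames already contain the same visual mechanism twice, and that the two occurrences must label the actions in the same way. From this we prove that three frames suffice. Invertibility is replaced by *key transitions*, which may be arbitrarily rare and need only reveal the action approximately. Segment boundaries may be random and unknown. For slow actions, the estimated model needs only positivity, continuity on a compact action space, and injective operators. In all visual and action dimensions, our conditions on the visual mechanism hold for a Baire-generic smooth mechanism. For the same mechanisms two frames do not suffice, so three is optimal. Under a standard variability condition, both layers are also identified component-wise.

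## 1. Introduction

Weakly-supervised action segmentation has to locate actions without frame-level labels. It is therefore natural to ask whether the distribution of a short clip determines the actions behind it.

Several results address this question. For their Hierarchical Action Learning (HAL) model, Huang et al. [1] state that five frames identify the action, and argue by counting dimensions that five are needed. Li et al. [2] use $2L+1$ observations for $L$ latent layers. For a continuous state that drives an observed Markov process, Hu and Shum [3] and Li et al. [4] use four observations. Three are known to suffice for finite mixtures of finite Markov chains [5], where the latent label never changes.

These results leave simple video models uncovered. Invertibility in [1] makes the action an exact function of the frames, which fails as soon as the visual noise has a positive density. The four-frame results need a cross-ratio of transition densities to separate the actions. That ratio does not depend on the action when the action and Gaussian noise enter additively.

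The obstacle to using three frames is that, given the middle frame, only two conditionally independent views of the action remain. Spectral arguments need three. We instead use positivity to show that each estimated action is a mixture of true actions, with weights that may depend on the frame. Comparing the two transitions in the window removes this dependence. A last step shows that each mixture is a single action.

This gives identifiability from three frames (Theorem 1). We then prove that three is the exact number for a generic mechanism of the HAL form, even if one visual variable is driven by arbitrarily many action variables (Theorem 2). Corollary 1 passes from blocks to components.

## 2. Related Works

### 2.1. Markov Processes with Latent States

The results in [1–4] build on the operator diagonalization of Hu and Schennach [6]. Higgins and Jochmans [7] identify a bivariate Markov chain with a hidden component from four observations.

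The work closest to our argument is that of Gupta, Kumar and Vassilvitskii [5], extended in [8]. They factor the three-step law at each middle state, align the factorizations with a "shuffle matrix", and diagonalize ratios of starting probabilities. We follow this plan, and B4 and B5 below are counterparts of their conditions. Their factorizations are related by invertible matrices because the ranks are finite. Here the actions are continuous and change over time, and the invertibility of the corresponding operators has to be proved.

### 2.2. Causal Representation Learning

Block-wise identifiability was studied in [9] for content that each of two views determines exactly. Schur [10] identifies finitely many latent actions from diverse demonstrators and aligns the local labels by continuity. Continuity cannot do this for a continuum of labels.

Our key transitions are a limiting form of separability in nonnegative matrix factorization [11]. Their description as a sup-norm isometry is familiar from boundary theory [12]. The equation $Kb=f$ in our proof is a bridge equation as in [13]. The step from blocks to components adapts the argument of [14].

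## 3. Preliminaries

### 3.1. Data Generation Process

We consider the first-order process of [1]:
$$\mathbf x_t=g(\mathbf v_t),\qquad v_{t,i}=f^v_i(\mathbf v_{t-1},\mathbf c_t,\epsilon^v_{t,i}),\qquad \mathbf c_{t+1}\sim Q(\cdot\mid\mathbf c_t).\tag{1}$$
Here $g$ is invertible and the noises are independent. The kernel $Q$ may be deterministic, as inside an action block of [1], or stochastic.

Write $(X,Y,Z)=(\mathbf x_{t-1},\mathbf x_t,\mathbf x_{t+1})$ and $(C,C')=(\mathbf c_t,\mathbf c_{t+1})$. Their joint law is
$$\rho_0(dx,dc)\,K(dy\mid x,c)\,Q(dc'\mid c)\,K(dz\mid y,c'),\tag{2}$$
where $K$ is the visual mechanism expressed on frames. A *model* is any triple $(\rho_0,K,Q)$ on a Polish frame space $\mathcal X$ and a standard Borel action space $\mathcal C$. Stationarity is not assumed.

Let $\lambda$ be the law of $Y$ and $\rho_1$ the law of $(Y,C')$. We put
$$Kb(y,c)=\int b(y,z)K(dz\mid y,c),\qquad Qf(y,c)=\int f(y,c')Q(dc'\mid c).$$
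For measures, $\nu\asymp\nu'$ means that each is at most a constant times the other. Equalities of measurable functions hold almost everywhere (a.e.).

### 3.2. Problem Statement

An estimated model $(\hat\rho_0,\hat K,\hat Q)$ has its own action space $\hat{\mathcal C}$, whose dimension is not prescribed. It *matches three frames* if it gives $(X,Y,Z)$ the true law. We ask when this forces its actions to be a relabeling of the true ones. Hats mark the objects of the estimated model.

## 4. Theoretical Analysis

We need three definitions.

**Definition 1 (Block-wise Identifiability).** The actions are block-wise identified if there is a Borel bijection $h$, between full-probability subsets of $\mathcal C$ and $\hat{\mathcal C}$, such that
$$(X,Y,Z,h(C),h(C'))\overset d=(X,Y,Z,\hat C,\hat C').$$

The map $h$ depends neither on the frames nor on the time step. So the two models agree on the conditional probability of a boundary $\{C'\ne C\}$. If $Q$ and $\hat Q$ are used at every step, they agree on the posterior of the whole action sequence. If $C=\phi(X,Y)$, then $\hat C=h(\phi(X,Y))$ on almost every clip.

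**Definition 2 (Regular Model).** A model is regular if $\mathcal C$ is a compact metric space, $C$ has full support, and for a.e. $y$ the following hold. The map $c\mapsto K(\cdot\mid y,c)$ is weakly continuous, and the linear operator $\nu\mapsto\nu K_y:=\int K(\cdot\mid y,c)\,\nu(dc)$ is injective on finite signed measures.

**Definition 3 (Admissible and Slow Transitions).** Fix a probability $\mu$ on $\mathcal C$. The kernel $Q$ is *admissible* if $\mu Q\asymp\mu$ and the maps $f\mapsto Qf$ and $f\mapsto(f\mu)Q$ are injective on $L^1(\mu)$. It is *slow* if
$$Q(\cdot\mid c)=s\,\delta_{\tau(c)}+(1-s)J(\cdot\mid c),\qquad \tfrac12<s\le1,$$
where $\tau$ is a Borel bijection with $\tau_*\mu\asymp\mu$ and $J$ has a bounded $\mu$-density.

The case $s=1$ is an unknown deterministic transition inside a block. For $s<1$, boundaries occur at unknown random times. Slow kernels are admissible (Lemma 2).

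### 4.1. Identifiability of Action and Visual Variables

**Lemma 1 (Estimated Actions Are Mixtures of True Actions).** *Consider the following assumptions.*

- *B1 (**Positive Density**): There are a probability $\mu$ on $\mathcal C$ and a countable Borel partition of $\mathcal X$ into cells $A$ such that, on each $A\times\mathcal C$, the laws of $(X,C)$, $(Y,C)$ and $(Y,C')$ are $\asymp\lambda\otimes\mu$.*
- *B2 (**Injective Linear Operators**): $Q$ is admissible, and an integrable $\beta(Y,C)$ with $\mathbb E[\beta(Y,C)\mid X,Y]=0$ is zero.*
- *B3 (**Key Transitions**): If $\mathbb P((Y,C')\in E)>0$, then $\operatorname{ess\,sup}\mathbb P((Y,C')\in E\mid Y,Z)=1$.*

*Suppose the true model satisfies B1–B3, and the estimated model satisfies B1–B2 and matches three frames. Then there is a Markov kernel $M$ with*
$$\hat K(\cdot\mid y,\hat c)=\int K(\cdot\mid y,c)\,M(dc\mid y,\hat c).\tag{3}$$
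*If the estimated model also satisfies B3, then $M(\cdot\mid y,h_y(c))=\delta_c$ for a Borel isomorphism $(y,c)\mapsto(y,h_y(c))$ between conull sets that carries $\rho_1$ to $\hat\rho_1$.*

**Intuition and Proof Sketch.** Under B3, a function $f$ of the action has an unbiased estimator $b(Y,Z)$ of almost the same $L^1$ norm. Averaging $b$ in the estimated model gives a function $Uf$, which by B2 does not depend on the choice of $b$. The operator $U$ preserves integrals and does not increase norms, so it is positive. The proof is in Section A.2.

### 4.2. Identifiability of Latent Action Variables

Lemma 1 still allows the action labels to depend on the frame. The main theorem removes this dependence.

**Theorem 1 (Block-wise Identifiability from Three Frames).** *Suppose the true model satisfies B1–B3 and*

- *B4 (**No Shared Visual Factor**): If $\alpha,\beta$ are bounded and $\mathbb E[\alpha(X,C)-\beta(Y,C)\mid X,Y]=0$, then $\alpha$ is a function of $c$ alone.*

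*Suppose the estimated model satisfies B1–B2 and matches three frames. Then the actions are block-wise identified in each of the following cases.*

*(a) Both models are regular, and the true model satisfies*

- *B5 (**Distinct Actions**): The map $c\mapsto\mathbb P(X\in\cdot\mid C=c)$ is injective outside a null set.*
- *B6 (**Persistence**): For some $\kappa>0$, every continuous $f$ and a.e. $y$,*
$$\operatorname*{ess\,sup}_x\big|\mathbb E[f(C')\mid X=x,Y=y]\big|\ge\kappa\|f\|_\infty .$$

*(b) The estimated model satisfies B3.*

*If both models are regular, $h$ can be taken to be a homeomorphism.*

**Proof Sketch.** In case (a), B6 makes the mixing operator in (3) bounded below and regularity gives it dense range, so it is invertible. In case (b), invertibility comes from Lemma 1. A function of $\hat C'$ can now be translated into the true model through either transition. One translation depends on $(X,C)$ and the other on $(Y,C)$, and they have the same expectation given $(X,Y)$. By B4 and B2, neither depends on the frame. This finishes case (b). In case (a), the translation also respects multiplication by likelihood ratios of $X$, and B5 forces it to be a relabeling. The proof is in Section A.3.

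**Example 1 (Gaussian Visual Noise).** Let $C$ be uniform on the unit sphere of $\mathbb R^{n_c}$, let $Q$ be slow, and let $g$ be a homeomorphism. Take
$$\mathbf v_t=a(\mathbf v_{t-1})+\Gamma\mathbf c_t+\epsilon_t,\qquad\epsilon_t\sim N(0,I),$$
and start the window with $\mathbf v_{t-1}\mid C\sim N(\Gamma C,I)$. Assume that $\Gamma$ has full column rank, $a$ is continuous, and $v\mapsto v-a(v)$ is onto, as holds for any contraction $a$. This model is regular and satisfies B1–B6 (Section A.4). It violates both the invertibility assumption of [1] and the cross-ratio assumption of [3, 4].

### 4.3. Generic Identifiability and the Optimal Number of Frames

Fix any $n_v,n_c\ge1$ and $\Lambda>0$. Let $\mathcal C=[0,1]^{n_c}$ with Lebesgue measure $\mu$. Let $g$ be a homeomorphism onto $\mathcal X$, and use it to identify $\mathcal X$ with $\mathbb R^{n_v}$.

Let $\Theta$ consist of all mechanisms $k(y\mid x,c)=\prod_ik_i(y_i\mid x,c)$ in which each $k_i$ is a smooth conditional density with values in $(0,\Lambda]$. Each has the form (1), by the quantile transform. Give $\Theta$ the topology of locally uniform convergence of the $k_i$ and all their derivatives.

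**Theorem 2 (Three Frames Are Generically Sufficient and Necessary).** *Let $(X,C)$ have a smooth positive density $r$ with $\int\sup_cr(x,c)\,dx<\infty$. The space $\Theta$ is completely metrizable, and it has a dense $G_\delta$ subset on which the following hold for every admissible $Q$.*

*(i) The model is regular and satisfies B1–B4. It satisfies B6 if $Q$ is slow.*

*(ii) Another regular model satisfying B1–B4, with mechanism in $\Theta$ and the same $Q$, has the same law of $(X,Y)$, but no invertible $h$ gives $(X,h(C),Y)\overset d=(X,\hat C,Y)$.*

Assumption B5 concerns only $r$. Thus, for slow actions, any $r$ as above satisfying B5, and a generic mechanism, **every regular estimated model that satisfies B1–B2 and matches three frames recovers the actions up to a homeomorphism.**

**Proof Sketch.** A small perturbation can give a rare transition any prescribed likelihood profile over the actions. Having such a profile approximately is an open condition, so Baire's theorem gives (i). For (ii) we relabel the actions differently at different frames. The proof is in Section A.5.

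### 4.4. Component-wise Identifiability

Call a family of positive densities $p_a(u)$ *variable* if each $u_i$ and each $u_i^2$ is a pointwise limit of linear combinations of $1$ and the functions $\log(p_a/p_{a'})$.

**Corollary 1.** *In Theorem 1, let both models be regular. Let their mixing functions be homeomorphisms from Euclidean spaces onto $\mathcal X$, and let their visual mechanisms have continuous positive product densities.*

*(i) If $\{k(\cdot\mid x,c)\}$ is variable, then $\mathbf v_t$ is identified up to a permutation and invertible maps of single coordinates. This condition is generic in $\Theta$.*

*(ii) Suppose both action spaces are cubes with Lebesgue measure, and both transitions are slow with $s,\hat s<1$ and continuous positive product densities $J,\hat J$. If $\{J(\cdot\mid c)\}$ is variable, the same conclusion holds for $\mathbf c_t$.*

For example, $J(u\mid c)\propto\exp\sum_i(a_i(c)u_i+b_i(c)u_i^2)$ is variable when the functions $1,a_i,b_i$ are linearly independent.

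### 4.5. Comparison with Existing Results

Compared with [1], the window has three frames instead of five, and the action need not be a function of the frames. Assumption B3 is automatic when a transition determines its action, so it relaxes invertibility. Assumption B2 and regularity play the role of A2 in [1], and B5 plays the role of A3. Assumptions B4 and B6 have no counterpart there. Example 2 shows that some condition like B4 is needed even when each transition determines its action.

Compared with [3, 4], we save one frame and need no cross-ratio condition. The hypotheses are not nested. Assumption B3 is stronger than injectivity, and [3] allows feedback from the observations to the latent state. Within the process (1), Theorem 2 shows that our additional conditions on the mechanism are generic.

For a hierarchy of $L$ layers, the upper layers can be stacked into $\mathbf c_t$. Theorem 1 then identifies this block from three frames for every $L$, where [2] uses $2L+1$. This comparison concerns noise-free mixing only, since [2] also allows noise in $g$.

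## 5. Summary

We proved that three frames identify continuous, time-varying latent actions without an invertible visual transition and without known boundaries. For generic smooth mechanisms this holds in all dimensions, and two frames are not enough. The results concern exact distributions. Key transitions may be very rare, so sample-size bounds would need a quantitative form of B3, which we leave open.

# Supplementary Material

## A. Proof

### A.1. Useful Theorems and Lemmas

**Fact 1** ([15, Theorem 4.13]). Let $T$ be a bounded operator between Banach spaces with $\|T^*u\|\ge\|u\|$ for all $u$. Then the image of the open unit ball contains the open unit ball.

**Fact 2** ([16, 15.1, 15.2 and 15.10]). A Borel injection between standard Borel spaces has a Borel image and a Borel inverse. An isomorphism between the measure algebras of two standard Borel probability spaces is induced by a Borel isomorphism between conull sets.

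**Lemma 2.** *(i) A slow $Q$ is admissible, and $\|Qf\|_\infty\ge(2s-1)\|f\|_\infty$ on $L^\infty(\mu)$.*

*(ii) Let $\omega$ be bounded away from $0$ and $\infty$, and let $p_n$ be $\mu$-densities with $\int_Ep_n\to1$. Then the densities $p_n^\omega=\omega p_n/\int\omega p_n$ satisfy $\int_Ep_n^\omega\to1$. If $\sup_E\omega\le(1+\eta)\inf_E\omega$, then also $\limsup\|p_n^\omega-p_n\|_1\le\eta$.*

*Proof.* (i) We have $\mu Q=s\tau_*\mu+(1-s)\mu J\asymp\mu$. The triangle inequality gives the stated bound, and also $\|\nu Q\|\ge(2s-1)\|\nu\|$ in total variation. If $f\in L^1(\mu)$ and $Qf=0$, then $f\circ\tau$ is a multiple of the bounded function $Jf$. So $f$ is bounded, and hence zero.

(ii) The mass of $p_n^\omega$ outside $E$ is at most $(\sup\omega/\inf\omega)\int_{E^c}p_n\to0$. Under the extra hypothesis, $|\omega/\int\omega p_n-1|\le\eta+o(1)$ uniformly on $E$. ∎

### A.2. Proof of Lemma 1

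Let $P_{XY}$ and $P_{YZ}$ be the laws of the two frame pairs. They are common to both models. The operator $K:L^1(P_{YZ})\to L^1(\rho_1)$ is a contraction with adjoint
$$K^*u=\mathbb E[u(Y,C')\mid Y,Z].$$
Apply B3 to whichever set $\{\pm u>\|u\|_\infty-\eta\}$ has positive probability, and let $\eta\to0$. This gives $\|K^*u\|_\infty=\|u\|_\infty$. By Fact 1, $K$ maps the open unit ball onto the open unit ball.

By (2), each model satisfies
$$\mathbb E[b(Y,Z)\mid X,Y]=\mathbb E[Kb(Y,C')\mid X,Y]=\mathbb E[QKb(Y,C)\mid X,Y].\tag{4}$$
Suppose $Kb=0$. The left side then vanishes in both models. By B2 for the estimated model, $\hat Q\hat Kb=0$. By B1 and the injectivity of $\hat Q$, we get $\hat Kb(y,\cdot)=0$ for a.e. $y$. Hence
$$UKb:=\hat Kb$$
defines a contraction $U:L^1(\rho_1)\to L^1(\hat\rho_1)$.

This operator fixes $1$ and commutes with multiplication by indicators $1_D(y)$. It preserves integrals, because $Kb$ and $\hat Kb$ both integrate to $\mathbb E\,b(Y,Z)$. For $f\ge0$ we get
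$$\|Uf\|_1\le\|f\|_1=\int Uf\,d\hat\rho_1,$$
so $Uf\ge0$.

Embed $\mathcal C$ in $[0,1]$. The functions $U1_{\{c\le t\}}$, for rational $t$, define the distribution function of a Markov kernel $M$. Commutation with $1_D(y)$ and a monotone class argument give
$$Uf(y,\hat c)=\int f(y,c)\,M(dc\mid y,\hat c).$$
Taking $f=Kb$, for a countable measure-determining family of $b$, gives (3).

If the estimated model satisfies B3, exchanging the models shows that $U$ has a positive inverse. So $U$ maps the extreme points of $\{0\le f\le1\}$, which are the indicators, bijectively onto the indicators. It preserves order and integrals. By Fact 2, $U^{-1}w=w\circ H$ for a measure-preserving Borel isomorphism $H$ between conull sets. Since $U$ fixes each $1_D(y)$, we have $H(y,c)=(y,h_y(c))$. ∎

### A.3. Proof of Theorem 1

Use a common refinement of the two partitions in B1, and discard null cells. From (4), every $f\in L^1(\rho_1)$ satisfies
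$$\mathbb E[f(Y,C')\mid X,Y]=\hat{\mathbb E}[Uf(Y,\hat C')\mid X,Y].\tag{5}$$

**Step 1: the first transition.** Let $f\in L^1(\rho_1)$ be supported on $A\times\mathcal C$ for a cell $A$. Write $f=Kb$ with $b$ supported on $A\times\mathcal X$. On this cell $\rho_0\asymp\rho_1$. Both transitions use $K$, so also $P_{XY}\asymp P_{YZ}$ on $A\times\mathcal X$. Therefore
$$\int f\,d\rho_0=\mathbb E\,b(X,Y)=\int Uf\,d\hat\rho_0.\tag{6}$$
By positivity, $U$ also defines a contraction $L^1(\rho_0)\to L^1(\hat\rho_0)$.

Let $V:L^\infty(\hat\mu)\to L^\infty(\rho_0)$ be its adjoint, restricted to functions of $\hat c$:
$$\int (Vw)\,f\,d\rho_0=\int w\,(Uf)\,d\hat\rho_0.\tag{7}$$
Then $V$ is weak\*-continuous, and $V1=1$ by (6). Taking $f=Kb$ for bounded $b$ gives
$$\mathbb E[Vw(X,C)\mid X,Y]=\hat{\mathbb E}[w(\hat C)\mid X,Y].\tag{8}$$

**Step 2: inverting $U$.** Let $\mathcal W$ be the space $\mathrm C(\hat{\mathcal C})$ of continuous functions in case (a), and $L^\infty(\hat\mu)$ in case (b). We claim that each $w\in\mathcal W$ equals $Uf$ for a bounded $f(y,c)$. In case (b), take $f(y,c)=w(h_y(c))$.

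In case (a), fix $y$ outside a null set. The map $\nu\mapsto\nu K_y$ is a continuous injection on the compact set of probabilities on $\mathcal C$. It is thus a homeomorphism onto a closed set. By (3), this set contains $\hat K(\cdot\mid y,\hat c)$ for a.e. $\hat c$. By continuity and full support, it does so for every $\hat c$. Hence $M(\cdot\mid y,\hat c)$ has a version that is weakly continuous in $\hat c$ and satisfies (3) for all $\hat c$. This version defines an operator
$$M_y:\mathrm C(\mathcal C)\to \mathrm C(\hat{\mathcal C}).$$

If a signed measure $\hat\nu$ annihilates the range of $M_y$, then $\hat\nu\hat K_y=0$ by (3), so $\hat\nu=0$. The range is therefore dense. By (5) and B6, applied to a dense sequence $(f_n)$ in $\mathrm C(\mathcal C)$, we have $\|M_yf\|_\infty\ge\kappa\|f\|_\infty$ for a.e. $y$ and all $f$. So $M_y$ is invertible, with $\|M_y^{-1}\|\le1/\kappa$.

Put $f(y,\cdot)=M_y^{-1}w$, which is bounded. Let $n_m(y)$ be the first $n$ with $\|Uf_n(y,\cdot)-w\|_{L^\infty(\hat\mu)}<1/m$. The measurable functions $f_{n_m(y)}(c)$ converge uniformly to $f$, and their images under $U$ converge to $w$ in $L^\infty$. Thus $f$ is measurable and $Uf=w$.

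**Step 3: removing the frame.** For such $w$ and $f$, equations (5) and (8) give
$$\mathbb E[Qf(Y,C)\mid X,Y]=\hat{\mathbb E}[\hat Qw(\hat C)\mid X,Y]=\mathbb E[V\hat Qw(X,C)\mid X,Y].$$
By B4, $V\hat Qw$ is a function $\gamma(c)$. By B2, $Qf(y,\cdot)=\gamma$ for a.e. $y$. Since $Q$ is injective, $f(y,\cdot)$ does not depend on $y$. Call it $Ww$. Then
$$UWw=w,\qquad V\hat Qw=QWw\qquad(w\in\mathcal W).\tag{9}$$

If $\varphi\in L^1(\hat\mu)$ annihilates $\hat Q\mathcal W$, then $(\varphi\hat\mu)\hat Q=0$, so $\varphi=0$. Hence $\hat Q\mathcal W$ is weak\*-dense in $L^\infty(\hat\mu)$. The functions of $c$ alone form a weak\*-closed subspace of $L^\infty(\rho_0)$. It follows that $Vw$ is a function of $c$ alone for every $w\in L^\infty(\hat\mu)$.

**Step 4: $V$ and $W$ are composition with one bijection.**

*Case (b).* Take for $w$ a Borel injection into $[0,1]$. Step 3 shows that $h_y$ equals one map $h$ for a.e. $y$. By Lemma 1 and Fubini's theorem, $h$ is a bijection between conull sets, and $Ww=w\circ h$. Equation (6) says that $\mathrm{id}\times h$ carries $\rho_0$ to $\hat\rho_0$. Then (7) gives $Vw=w\circ h$.

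*Case (a).* By separability, $W=M_y^{-1}$ for a.e. $y$. So $W$ maps onto $\mathrm C(\mathcal C)$, and $W1=1$. For a Borel subset $D$ of a cell, let $r_D$ be the bounded $\mu$-density of $\rho_0(D\times\cdot)$. Putting $f=1_DWw'$ in (7) yields
$$\int(Vw)(Ww')\,r_D\,d\mu=\int ww'\,\hat r_D\,d\hat\mu\qquad(w\in L^\infty(\hat\mu),\ w'\in\mathcal W).\tag{10}$$

Fix a cell $A$. The functions $r_A$ and $\hat r_A$ are bounded below, and (10) with $D=A$ shows that $V$ is injective. Put $q_D=r_D/r_A$ and $\hat q_D=\hat r_D/\hat r_A$. Apply (10) to the pairs $(\hat q_Dw,A)$ and $(w,D)$. The right sides agree, and $Ww'$ ranges over $\mathrm C(\mathcal C)$, so
$$V(\hat q_Dw)=q_D\,Vw.$$

Let $D$ run over the intersections of the cells with a countable generating algebra, and put $q=(q_D)_D$ and $\hat q=(\hat q_D)_D$. The value $q(c)$ determines the law of $X$ given $C=c$. By B5, $q$ is injective on a conull set.

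For every polynomial $p$ in finitely many coordinates we have $V(p(\hat q))=p(q)$. Equation (10) with $w'=1$ then gives
$$\int p(q)\,r_A\,d\mu=\int p(\hat q)\,\hat r_A\,d\hat\mu .$$
Each coordinate is bounded, so moments determine the image measures, and $q_*(r_A\mu)=\hat q_*(\hat r_A\hat\mu)$. By Fact 2, the Borel map $e=q^{-1}\circ\hat q$ is defined a.e. It carries $\hat r_A\hat\mu$ to $r_A\mu$.

The functions $p(q)$ are weak\*-dense in $L^\infty(\mu)$. Indeed, if $\varphi\in L^1(\mu)$ annihilates them, then $q_*(\varphi\mu)=0$, and so $\varphi=0$. The identity $V(u\circ e)=u$ holds for $u=p(q)$, hence for all bounded $u$.

Since $V$ is injective, every $w$ equals $(Vw)\circ e$. Taking $w$ injective shows that $e$ is injective on a conull set. With $h=e^{-1}$ we obtain $Vw=w\circ h$. Finally, (10) with $D=A$ gives $Ww'=w'\circ h$.

**Step 5: conclusion.** By (8), $(X,h(C),Y)\overset d=(X,\hat C,Y)$. Thus $h$ matches the initial laws, and
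$$\hat K(\cdot\mid x,h(c))=K(\cdot\mid x,c)\quad\text{for }\lambda\otimes\mu\text{-a.e. }(x,c).$$
By (9), $\hat Q(\cdot\mid h(c))=h_*Q(\cdot\mid c)$ for a.e. $c$. By B1 the exceptional sets have probability zero in (2). This proves block-wise identification.

If both models are regular, fix a typical $y$. The maps $c\mapsto K(\cdot\mid y,c)$ and $\hat c\mapsto\hat K(\cdot\mid y,\hat c)$ are continuous injections of compact spaces. They correspond under $h$ on conull sets, which are dense, so their images coincide. Hence $h$ agrees a.e. with a homeomorphism. ∎

### A.4. A Criterion for the Assumptions, and Proof of Example 1

Let $\mathcal X=\mathbb R^{n_v}$, let $\mathcal C$ be compact metric, and let $\mu$ have full support. Suppose $\rho_0$ and $K$ have continuous positive densities $r$ and $k$, with $k$ bounded and $\int\sup_cr\,dx<\infty$. Let $Q$ be admissible. Define $\mu$-densities
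$$\ell_{xy}\propto k(y\mid x,\cdot),\qquad\pi_{xy}\propto r(x,\cdot)\,k(y\mid x,\cdot).$$
Thus $\pi_{xy}$ is the posterior of $C$. Below, $E$ ranges over sets with $\mu(E)>0$.

**Lemma 3.** *Suppose that:*

1. *for each $x$ the family $\{\ell_{xy}\}_y$ has dense span in $\mathrm C(\mathcal C)$, and for each $y$ so does $\{\pi_{xy}\}_x$;*
2. *for all $x,x',E$ and $\delta>0$, some $y$ has $\int_E\ell_{xy}>1-\delta$ and $\|\ell_{xy}-\ell_{x'y}\|_1<\delta$;*
3. *$\sup_x\int_E\pi_{xy}=1$ for all $y$ and $E$.*

*Then the model is regular and satisfies B1–B4. It satisfies B6 if $Q$ is slow.*

*Proof.* At each frame, the densities of $(X,C)$ and $(Y,C)$ are bounded away from $0$ and $\infty$ in $c$. Since $\mu Q\asymp\mu$, so is the density of $(Y,C')$. Sorting the frames by these bounds gives B1.

Weak continuity of $K$ follows from Scheffé's lemma. An integral against $\ell_{xy}$ or $\pi_{xy}$ is continuous in $x$ and in $y$, so it vanishes everywhere in a variable if it vanishes a.e. Condition 1 therefore gives regularity and B2. Condition 3 and Lemma 2(i) give B6 with $\kappa=2s-1$.

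The posterior of $C'$ given $(y,z)$ is $\ell_{yz}$ reweighted by the density of $(Y,C')$ at $y$. By condition 2 and Lemma 2(ii), its mass on $E$ exceeds $1-\delta$ on a nonempty open set of $z$. Applying this to sections and using Fubini's theorem gives B3.

For B4, assume $|\alpha|,|\beta|\le1$. For a.e. $x$,
$$\int\alpha(x,\cdot)\,\pi_{xy}=\int\beta(y,\cdot)\,\pi_{xy}\quad\text{for a.e. }y.\tag{11}$$
Take two such points $x,x'$, and suppose $\alpha(x,\cdot)-\alpha(x',\cdot)\ge\varepsilon>0$ on some $E$. Shrink $E$ so that $r(x,\cdot)$ and $r(x',\cdot)$ each vary on it by a factor of at most $1+\eta$, where $\eta<\varepsilon/4$.

Condition 2 is open in $y$. So we can choose $y_n$ satisfying it with $\delta=1/n$, and satisfying (11) for both points. By Lemma 2(ii), the posteriors $\pi_n=\pi_{xy_n}$ and $\pi_n'=\pi_{x'y_n}$ obey $\int_E\pi_n\to1$ and $\limsup\|\pi_n-\pi_n'\|_1\le2\eta$. By (11),
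$$\int\big(\alpha(x,\cdot)-\alpha(x',\cdot)\big)\pi_n=\int\big(\beta(y_n,\cdot)-\alpha(x',\cdot)\big)(\pi_n-\pi_n').$$
Letting $n\to\infty$ gives $\varepsilon\le4\eta$, a contradiction. Hence $\alpha(x,\cdot)=\alpha(x',\cdot)$. ∎

*Proof of Example 1.* Identify frames with visual variables through $g$. For continuous positive functions $\omega_x$ and $\omega'_y$,
$$\ell_{xy}(c)\propto\omega_x(c)\,e^{\langle\Gamma^\top y,\,c\rangle},\qquad\pi_{xy}(c)\propto\omega'_y(c)\,e^{\langle\Gamma^\top(x-a(x)),\,c\rangle}.$$
Both $\Gamma^\top y$ and $\Gamma^\top(x-a(x))$ range over $\mathbb R^{n_c}$. The Stone–Weierstrass theorem gives condition 1.

For unit vectors $\xi$, the densities $p_{t\xi}\propto e^{t\langle\xi,c\rangle}$ form an approximate identity on the sphere. Thus $\int_Ep_{t\xi}\to1_E(\xi)$ in $L^1(\mu)$ as $t\to\infty$, and some sequence of these densities concentrates on $E$. Lemma 2(ii) gives condition 3. It also gives condition 2, once $E$ is shrunk so that $\omega_x$ and $\omega_{x'}$ vary on it by a factor of at most $1+\delta/4$. ∎

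### A.5. Proof of Theorem 2

**The space.** In the Fréchet space of smooth tuples $(k_i)$, the conditions $0\le k_i\le\Lambda$ and $\int k_i\,dy_i\le1$ are closed. Positivity is a $G_\delta$ condition. By Dini's theorem, total mass one means that for each $m$ there is an $R$ with $\int_{-R}^Rk_i\,dy_i>1-1/m$ for all $|x|\le m$ and all $c$. This too is a $G_\delta$ condition, so $\Theta$ is completely metrizable.

**An extension device.** Let $I$ be a compact interval and let $\Psi(u,c)$ be smooth and positive. Take a smooth compactly supported cutoff $\chi$ equal to $1$ on $I$, and a smooth density $p_0\le\Lambda/2$ whose zero set is $I$. For small $\theta>0$,
$$p(u\mid c)=\theta\chi(u)\Psi(u,c)+\Big(1-\theta\int\chi\Psi\,du\Big)p_0(u)\tag{12}$$
is a smooth density with values in $(0,\Lambda]$. It equals $\theta\Psi$ on $I\times\mathcal C$.

**Open dense sets.** Let $\mathcal F$ be a countable, uniformly dense family of smooth positive densities on $\mathcal C$, and let $S_m=[-m,m]^{n_v}$. For $f\in\mathcal F$ and $\Psi\in\mathcal F\cup\{1,e^{y_i},e^{y_i^2}:i\le n_v\}$, define:

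- $O_{f,m}$: the set of $k$ for which some $y$ has $\|\ell_{xy}-f\|_\infty<1/m$ for all $x\in S_m$;
- $O'_{\Psi,m}$: the set of $k$ for which some $x$ makes $\log[r(x,c)k(y\mid x,c)/\Psi(y,c)]$ differ from a constant by less than $1/m$ on $S_m\times\mathcal C$.

Both sets are open by compactness. To prove density, fix $k$ and a basic neighborhood of it. The neighborhood constrains $k$ only on a compact set.

For $O_{f,m}$, take a cutoff $\chi(y_i)$ equal to $1$ on a large interval. Take a smooth density $p_1\le\Lambda$ with compact support disjoint from that of $\chi$, and put
$$k_i^\circ=\chi k_i+\Big(1-\int\chi k_i\,dy_i\Big)p_1 .$$
Choose $I$ outside both supports, and take $p$ from (12) with $\Psi=f^{1/n_v}$. For small $\eta>0$, the mechanism with factors $(1-\eta)k_i^\circ+\eta p$ lies in $\Theta$ and in the neighborhood. It has $\ell_{xy}=f$ for every $x$ and every $y\in I^{n_v}$.

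For $O'_{\Psi,m}$, take a distant point $x^*$ and a smooth bump $\xi$ supported near it, with $0\le\xi\le1$ and $\xi(x^*)=1$. Factor $\Psi(y,c)/r(x^*,c)=\prod_i\Psi_i(y_i,c)$ with smooth positive factors. Take $p^{(i)}$ from (12) for $\Psi_i$ and $I=[-m,m]$. The factors $(1-\xi(x))k_i+\xi(x)p^{(i)}$ define an element of $O'_{\Psi,m}$ in the neighborhood.

**Part (i).** Let $\mathcal G(r)$ be the intersection of all these sets. It is a dense $G_\delta$ by Baire's theorem. For $k\in\mathcal G(r)$, each $f\in\mathcal F$ lies in the uniform closure of $\{\ell_{xy}\}_y$ and of $\{\pi_{xy}\}_x$. In the first family, one sequence of $y$ works for all $x$. The family $\mathcal F$ has dense span in $\mathrm C(\mathcal C)$, and it approximates $1_E/\mu(E)$ in $L^1$. So the three conditions of Lemma 3 hold.

**Part (ii).** Define diffeomorphisms of the cube by
$$\sigma_x(c)=\big(c_1+\tfrac12\sin(x_1)\,c_1(1-c_1),\ c_2,\dots,c_{n_c}\big),$$
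and put
$$\hat k(y\mid x,c)=k(y\mid x,\sigma_x(c)),\qquad\hat r(x,c)=r(x,\sigma_x(c))\det D\sigma_x(c).$$
The determinant lies in $[\frac12,\frac32]$, so $\hat r$ satisfies the hypotheses on $r$. The map $k\mapsto\hat k$ is a homeomorphism of $\Theta$. Hence
$$\{k\in\mathcal G(r):\hat k\in\mathcal G(\hat r)\}$$
is a dense $G_\delta$. This is the set in the theorem. On it, both models are regular and satisfy B1–B4. A change of variables shows that they give $(X,Y)$ the same law.

An invertible $h$ as in (ii) would give $k(\cdot\mid x,\sigma_x(h(c)))=k(\cdot\mid x,c)$ a.e. By regularity, $h(c)=\sigma_x^{-1}(c)$ for a.e. $(x,c)$. This is impossible, because the right side depends on $x$ whenever $0<c_1<1$. ∎

### A.6. Proof of Corollary 1

By Theorem 1, $h$ is a homeomorphism. By continuity, $\hat K(\cdot\mid x,h(c))=K(\cdot\mid x,c)$ everywhere. In part (ii), comparing the non-atomic parts of $Q$ and $\hat Q$ gives $h_*J(\cdot\mid c)=\hat J(\cdot\mid h(c))$, again everywhere by continuity.

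In both parts, then, a homeomorphism $u\mapsto\hat u$ carries a variable family $p_a$ to continuous positive product densities. This homeomorphism is $\hat g^{-1}\circ g$ in (i) and $h$ in (ii). Density ratios are preserved, so each $\log(p_a/p_{a'})$ is a sum of functions of single coordinates of $\hat u$.

A function has this additive form exactly when its mixed differences in distinct coordinates vanish. That property passes to pointwise limits. Hence $u_i=\sum_j\psi_{ij}(\hat u_j)$, and $u_i^2$ is additive as well. The mixed difference of $u_i^2$ in coordinates $j\ne l$ is $2\,\Delta\psi_{ij}\,\Delta\psi_{il}$. So at most one $\psi_{ij}$ is nonconstant, and $u_i$ depends on a single coordinate $\hat u_{j(i)}$.

The dimensions agree by invariance of domain. Injectivity forces every coordinate of $\hat u$ to occur. Thus $i\mapsto j(i)$ is a permutation and each coordinate map is invertible.

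Finally, the sets $O'_{\Psi,m}$ with $\Psi=1,\ e^{y_i},\ e^{y_i^2}$ show that every $k\in\mathcal G(r)$ is variable. ∎

## B. Discussion of the Identification Results

### B.1. Positive Density and Key Transitions

Assumption B1 says that a single frame excludes no action. It rules out the setting of [9], where each view determines the shared content. Assumption B3 says that a pair of frames is occasionally almost conclusive. It sets no lower bound on how often this happens.

If $c=\phi(x,y)$ for $K(\cdot\mid x,c)$-a.e. $y$, then B3 and the conditional-expectation part of B2 are immediate. In that case B4 says that $\alpha(X,C)=\beta(Y,C)$ holds only for functions of $C$.

### B.2. Shared Visual Factors

Assumption B4 cannot be deleted from Theorem 1(b), whatever the window length. The next example exchanges two autoregressive roots, as in [17].

**Example 2.** On the circle $\mathbb R/\mathbb Z$, start from an independent uniform frame and action. Compare
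$$v_t=v_{t-1}+c_t,\quad c_{t+1}=-c_t\qquad\text{with}\qquad v_t=-v_{t-1}+\hat c_t,\quad\hat c_{t+1}=\hat c_t .$$
Both models generate $X,Y,X,Y,\dots$ with $X,Y$ independent and uniform. In both, a transition determines its action, and B1–B3 hold. Yet $C=Y-X$ and $\hat C=Y+X$ are independent. Assumption B4 fails because $X+C=Y$.

### B.3. Adjacent Pairs

Two frames can fail even when the process is stationary, the action is constant, and the law of every adjacent pair is known.

**Example 3.** Let the first frame be uniform on $\mathbb Z/4\mathbb Z$, and let the constant action and the noises be independent fair bits. Compare
$$v_t=v_{t-1}+2c+\epsilon_t\qquad\text{with}\qquad v_t=v_{t-1}+2\hat c-\epsilon_t .$$
Every adjacent pair is uniform in both models, and each transition determines its action. For a fixed action, the possible pairs $(x,y)$ form a connected bipartite graph, namely a cycle of length eight. So B1–B4 hold in both models.

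The increments $0,1,2,3$ decode to $(c,\hat c)=(0,0),(0,1),(1,1),(1,0)$. The two decoded actions are therefore independent, although no adjacent pair distinguishes the models. By Theorem 1(b), a third frame does.
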